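# The tests you do not see: When published minimum P-values reveal the effects and the amount of testing behind them

Claude

*Autonomous unpublished manuscript*

**Significance.** A study that reports only its smallest P-value hides how many tests were run and how many of the tested effects were real. We consider independent two-sided normal tests whose number does not depend on their results. We give conditions under which both unknowns can be recovered from the published minima of many studies, and we show that two of these conditions have sharp boundaries. Beyond those boundaries, different amounts of undisclosed testing can produce exactly the same literature.

**Abstract.** The posterior probability that a top hit is genuine does not involve the number of tests, but it does require the effect size distribution. We ask whether that distribution can be learned from top hits alone. Each study runs an unobserved random number $K$ of independent two-sided normal tests and reports the smallest P-value. Effects are drawn independently from a common distribution, and $K$ is independent of the results. Neither distribution is given a parametric form. Suppose that effects, in standard error units, have tails no heavier than those of $N(0,\tau^2)$. Given a finite ninth moment of $K$, both distributions are identified if and only if $\tau^2<2$. For $\tau^2<1$, the critical moment order is $1+\tau^2$; below it, one literature can be compatible with every proportion of genuine top hits strictly between 0 and 1. For any finite $\tau$, a moment condition suffices if nonzero effects are bounded away from zero. No tail condition is needed among models that contain some null effects and in which $K$ has a rational generating function. For bounded effects and a bounded moment of $K$ of order $\nu>1$, the minimax error from $B$ reports is $B^{-(\nu-1)/(2\nu-1)+o(1)}$. This rate applies to the number of tests per report, the distribution of all test statistics and the replication rate, even if only significant results are published.

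---

Concern about replicability has led to many attempts to judge a literature by the P-values it contains. The obstacle is that a published P-value is often the best of several, and the reader is not told how many.

Vsevolozhskaya, Kuo, Ruiz, Diatchenko and Zaykin [1] argued that such selection can work in the reader's favor, because the expected proportion of genuine signals (EPGS) among top hits grows with the number of tests. They also noted that EPGS can be estimated by averaging posterior probabilities over the minimum P-values of many studies, without knowing the number of tests in any of them. That calculation takes the effect size distribution as external information. In practice, the distribution would have to be learned from the same selected reports. Whether this is possible is the subject of the present paper.

Existing methods restrict the selection that took place. Some fit mixtures to significant results on the assumption that significance was the only filter [2, 3]. Others correct for a publication rule [4, 5], or model P-hacking with normally distributed effects [6]. Reporting the smallest of several P-values is known to be hard to detect [7–9]. Elliott, Kudrin and Wüthrich [8] showed that the density of two-sided normal P-values is completely monotone, and that taking a minimum preserves this property. Faridani [10] showed that reporting the largest of several statistics is undetectable when the effect distribution has a large enough Gaussian component. These results leave open when the effects and the amount of testing can both be recovered.

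To picture the difficulty, imagine two fields. In the first, every investigator tests one hypothesis, and every effect is real. In the second, most hypotheses are null, and investigators test several and report the best. We show that the two fields can have exactly the same distribution of published P-values. We then find sharp conditions that exclude such coincidences, and determine how quickly the hidden quantities can be learned when effects are bounded.

## Results

A study performs $K\ge1$ tests with statistics $X_j=\theta_j+Z_j$. The effects $\theta_j$ have distribution $G$, the errors $Z_j$ are standard normal, and all these variables and $K$ are independent. The study reports its smallest two-sided P-value or, equivalently, $M=\max_{j\le K}|X_j|$. Signs play no role, so we take $G$ to be symmetric. A *model* $(G,K)$ consists of $G$ and the distribution of $K$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\delta_0$ for the point mass at zero, and $\psi(v)=Ev^K$. Put

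$$
A_G(x)=\int\{2\Phi(x-\theta)-1\}\,dG(\theta),\qquad S_G=1-A_G,\qquad \Lambda_G(x)=\int e^{\theta x-\theta^2/2}\,dG(\theta).
$$

Then $A_G'=2\phi\Lambda_G$, and for $x\ge0$,

$$
\Pr(M\le x)=\psi\{A_G(x)\}. \tag{1}
$$

Call a signal genuine if its effect is nonzero. As in [1], the posterior probability for the top hit does not involve $K$:

$$
\Pr(H_A\mid M=x)=1-\frac{G(\{0\})}{\Lambda_G(x)},\qquad \mathrm{EPGS}=E\{\Pr(H_A\mid M)\}. \tag{2}
$$

Two models are *equivalent* if they give the same distribution of $M$. A class of models is *identified* if it contains no two distinct equivalent models. The density of $M$ is real analytic on $(0,\infty)$, so two such densities that are proportional on an interval are equal. Identification is therefore unaffected if we see only the significant reports, or only the nonsignificant ones.

For $\tau\ge0$, let $\mathcal G_\tau$ be the class of $G$ with $\int e^{a\theta^2}dG<\infty$ for all $a<1/(2\tau^2)$. It contains $N(0,\tau^2)$, and $\mathcal G_0$ contains all bounded effect distributions. Throughout, $\sigma^2=1+\tau^2$.

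We begin with what cannot be learned.

**Theorem 1.**

(a) *Every model is equivalent to one in which all effects are null. For a model $(G,1)$ with $G\ne\delta_0$, the required number of null tests has infinite mean. If $G\in\mathcal G_0$, this number has finite moments of all orders below $1$.*

(b) *Let $0<\tau^2\le1$ and $0<h<1$. The model $(N(0,\tau^2),1)$ is equivalent to a model*
$$\big((1-h)\delta_0+hN(0,\tau^2),\,K_h\big),$$
*where $EK_h=1/h$ and $EK_h^\nu<\infty$ for all $\nu<1+\tau^2$. As $h$ varies, the EPGS of this model takes every value in $(0,1)$.*

(c) *Let $\tau^2\ge2$, and let $K$ equal $1$ or $3$ with probabilities $0.9$ and $0.1$. Then $(N(0,\tau^2),K)$ is equivalent to $(G',1)$ for some $G'\in\mathcal G_\tau$.*

The existence statement in (a) also follows from Theorem 2 of [8] and Bernstein's theorem on absolutely monotone functions. Part (c) adapts the argument of [10] to two-sided tests with separate effects. Part (b) shows that a finite mean number of tests is not enough, even if the distribution of genuine effects is known.

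Our main result is that the thresholds in Theorem 1 are the true ones.

**Theorem 2.** *Each of the following classes of models is identified.*

(a) *$G\in\mathcal G_\tau$ and $EK^\nu<\infty$, for fixed $\tau^2<1$ and $\nu>1+\tau^2$.*

(b) *$G\in\mathcal G_\tau$ and $EK^9<\infty$, for fixed $\tau^2<2$.*

(c) *$G\in\mathcal G_\tau$ and $EK^{2(1+\tau^2)^2}<\infty$, for any fixed $\tau<\infty$, where $G$ has no mass in $(0,\gamma)$ for some unknown $\gamma>0$.*

(d) *$G(\{0\})>0$ and $\psi$ is a rational function, with no other restriction on $G$.*

Within each class, the reports determine $G$, the distribution of $K$, and both quantities in Eq. 2. Class (d) includes bounded $K$ with an unknown bound, geometric $K$, and finite mixtures of these. Table 1 combines the two theorems.

**Table 1. Identification from minimum P-values.**

| Effects | Number of tests | Identified |
|---|---|---|
| $\mathcal G_\tau$, $\tau^2<1$ | finite moment of order $\nu>1+\tau^2$ | yes |
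| $\mathcal G_\tau$, $\tau^2<1$ | finite moment of order $\nu<1+\tau^2$ | no |
| $\mathcal G_\tau$, $\tau^2<2$ | finite ninth moment | yes |
| $\mathcal G_\tau$, $\tau^2\ge2$ | $K\le3$ | no |
| $\mathcal G_\tau$, nonzero effects bounded away from $0$ | finite moment of order $2(1+\tau^2)^2$ | yes |
| any $G$ with some null effects | rational $\psi$ | yes |

The value $\tau^2=2$ has a simple origin. We show that two equivalent models with enough moments must have $A_{G_1}$ and $A_{G_2}$ equal to odd polynomials of one common entire function. The first nonlinear odd polynomial is a cubic, which corresponds to choosing among three tests. The largest of three $N(0,\sigma^2)$ variables contains a normal component of variance $\sigma^2/3$. This component can pass for sampling error when $\sigma^2\ge3$, and an uncertainty principle excludes every alternative construction when $\sigma^2<3$.

We next turn to estimation. Fix $\alpha\in(0,1]$, and suppose that a study is published when its minimum P-value is below $\alpha$, that is, when $M>x_\alpha=\Phi^{-1}(1-\alpha/2)$. We observe $B$ independent published reports and consider three targets:

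- the number of tests run per published report, $\kappa=EK/\Pr(M>x_\alpha)$;
- the distribution of $X_1$, which describes all tests, reported or not;
- the probability $\rho$ that a published top hit is significant at the two-sided 5% level in an independent replication of the same size.

**Theorem 3.** *Fix $\nu>1$, $R>1$ and $\mu>0$, and consider all models with $G$ supported in $[-\mu,\mu]$ and $EK^\nu\le R$. Measure error by absolute difference for $\kappa$ and $\rho$, and by total variation for the distribution of $X_1$. For each target, the minimax expected error is*

$$
B^{-(\nu-1)/(2\nu-1)+o(1)}. \tag{3}
$$

*On the subclass with no mass in $(0,\gamma)$, for a fixed $\gamma>0$, the EPGS among published reports can be estimated with uniform consistency.*

A bound on the second moment of $K$ gives the exponent $1/3$. The exponent approaches the parametric value $1/2$ as more moments are bounded. The upper bound is attained by fitting Eq. 1 to the reports by minimum distance.

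For bounded effects, part of the identification result survives dependence between tests.

**Proposition 4.** *Let the $\theta_j$ have a common bounded marginal distribution $G$ and arbitrary dependence. Let the $Z_j$ be jointly normal and independent of the effects, with all correlations at most some $r<1$ in absolute value. Let $K$ be independent of both sequences, with a finite moment of some order above $1$. Among all such models, the distribution of $M$ determines $G$ and $EK$.*

This covers repeated analyses of a single effect, as considered in [9, 10].

## Discussion

The calculation of EPGS in [1] needs a prior distribution but not the number of tests. Under the conditions of Theorem 2, the top hits supply that prior themselves, and they also reveal how much testing was done. Theorem 1 shows why conditions are needed. A small minority of very large searches can make a mostly null field look like one in which every effect is real.

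There is a parallel in duration analysis. A finite mean for unobserved heterogeneity identifies the mixed proportional hazards model [11], and rates of the form in Eq. 3 arise for Weibull mixtures [12]. Those results rely on covariates or on a parametric baseline. Here there are no covariates, the baseline $A_G$ is an unknown normal mixture, and a finite mean does not suffice.

Our analysis has limitations. It assumes exactly normal errors and a number of tests that does not depend on their outcomes. Except in Proposition 4, the tests are independent. Identification holds within each stated class, so both competing explanations must satisfy its conditions. The estimator in Theorem 3 uses $\nu$, $R$ and $\mu$, and it extrapolates from the upper tail of the reports. Its $B^{o(1)}$ factor may be large at realistic sample sizes, and we claim no rate for EPGS itself. We also leave open the boundary case $\nu=1+\tau^2$, and the smallest sufficient moment order when $1\le\tau^2<2$, which lies between 2 and 9.

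## SI Text

Section S1 constructs the equivalent models of Theorem 1. Section S2 shows that equivalence forces an algebraic relation and describes its solutions. Section S3 proves Theorem 2 and Proposition 4, and Section S4 proves Theorem 3. When two models are compared, we write $A_i,S_i,\Lambda_i,\psi_i$ for $i=1,2$. The letter $C$ denotes constants that may change from line to line.

We use two facts throughout. First, $A_G$ determines $G$, because the normal characteristic function has no zeros. Second, the identity

$$
Ee^{bX_1^2}=(1-2b)^{-1/2}\int e^{b\theta^2/(1-2b)}\,dG,\qquad b<1/2,
$$

shows that

$$
G\in\mathcal G_\tau\iff S_G(x)\le \exp\{-(1-o(1))x^2/(2\sigma^2)\}\quad\text{as }x\to\infty. \tag{S1}
$$

## S1. Literatures that cannot be told apart

Call a function *positive* if its Taylor coefficients at zero are nonnegative. By Pringsheim's theorem, a positive function that is real analytic on $[0,1)$ equals its Taylor series there. If it also vanishes at $0$ and tends to $1$ at $1$, it is the generating function of a positive integer random variable.

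Let $y(v)=\Phi^{-1}\{(1+v)/2\}$ be the inverse of $A_{\delta_0}$. It satisfies $y(0)=0$ and $y'=\sqrt{\pi/2}\,e^{y^2/2}$. Induction on the coefficients shows that $y$ is positive.

**Proof of Theorem 1(a).** Put $\psi_G=A_G\circ y$. By the symmetry of $G$,

$$
\psi_G'(v)=\Lambda_G\{y(v)\}=\int\cosh\{\theta y(v)\}\,e^{-\theta^2/2}\,dG(\theta).
$$

This function is positive, so $\psi_G$ is the generating function of some $K^*$. Since $\psi\circ A_G=(\psi\circ\psi_G)\circ A_{\delta_0}$, the model $(G,K)$ is equivalent to a null model with generating function $\psi\circ\psi_G$. If $G\ne\delta_0$, then $EK^*=\Lambda_G(\infty)=\infty$. Finally,

$$
(1-e^{-1})\Pr(K^*>n)\le1-\psi_G(1-1/n)=S_G\{y(1-1/n)\}. \tag{S2}
$$

For $G\in\mathcal G_0$, the right side is at most $n^{-1+o(1)}$ by Eq. S1. This gives all moments of order below $1$. ∎

**Proof of Theorem 1(b).** Let $H=N(0,\tau^2)$ and $G_h=(1-h)\delta_0+hH$. Take $v=A_H(x)$ as the variable, so that $x=\sigma y(v)$. Then $A_{G_h}(x)=w(v)$, where

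$$
w(v)=hv+(1-h)[2\Phi\{\sigma y(v)\}-1],\qquad w'(v)=h+(1-h)\sigma e^{-\tau^2y(v)^2/2}.
$$

The function $b=1-e^{-y^2/2}$ is positive, since $b(0)=0$ and $b'=\sqrt{\pi/2}\,y$. Because $\tau^2\le1$, the function $1-(1-b)^{\tau^2}$ is positive too. Hence $w(v)=cv-g(v)$, where $c=h+(1-h)\sigma$, and $g$ is positive with $g(v)=O(v^3)$.

The map $w$ is an analytic bijection of $(-1,1)$ with $w'>0$. Its inverse $\psi_h$ satisfies

$$
\psi_h(u)=\frac{u+g\{\psi_h(u)\}}{c},
$$

so $\psi_h$ is positive, by induction on its coefficients. It is therefore the generating function of some $K_h$. We have $\psi_h\circ A_{G_h}=A_H$, which is the claimed equivalence, and $EK_h=1/w'(1-)=1/h$.

For the higher moments, let $u=w(v)$, so that $1-u\ge h(1-v)$. The normal tail estimate gives, for every $a<\tau^2$,

$$
E\{K_h(1-u^{K_h-1})\}=\frac1h-\frac1{w'(v)}\le Ce^{-\tau^2y(v)^2/2}\le C(1-u)^a .
$$

Taking $u=1-1/n$ yields $E(K_h;\,K_h>n)\le Cn^{-a}$. Thus all moments of order below $1+\tau^2$ are finite.

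By Eq. 2, the EPGS equals $E[h\Lambda_H(M)/\{1-h+h\Lambda_H(M)\}]$. The distribution of $M$ does not depend on $h$, so this expression increases continuously from $0$ to $1$. ∎

**Proof of Theorem 1(c).** Let $F(x)=\Phi(x/\sigma)$, so that $A_H=2F-1$ for $H=N(0,\tau^2)$. With $\psi(v)=0.9v+0.1v^3$, expansion gives

$$
\tfrac12\{1+\psi(A_H)\}=0.4F^3+0.6\{1-(1-F)^2\}.
$$

The right side is a mixture of the distributions of the maximum of three and the minimum of two independent $N(0,\sigma^2)$ variables. The maximum or minimum of $j$ such variables is their mean, which is $N(0,\sigma^2/j)$, plus an independent remainder. Since $\sigma^2\ge3$, the mixture has the form $G'*N(0,1)$ for a probability distribution $G'$.

The function $\psi(A_H)$ is odd, so $G'$ is symmetric and $A_{G'}=\psi(A_H)$. Also $S_{G'}\le3S_H$ on $[0,\infty)$, so $G'\in\mathcal G_\tau$ by Eq. S1. ∎

## S2. Equivalent models satisfy an algebraic relation

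For every $G$, the function $A_G$ is entire and odd. Integrating $|\phi(x+it)|\le\phi(0)e^{t^2/2}$ in the vertical direction gives

$$
|A_G(x+iy)|\le Ce^{y^2/2}\qquad(x,y\in\mathbb R). \tag{S3}
$$

The first lemma is a one-sided form of Hardy's uncertainty principle [13].

**Lemma 1.** *Let $F$ be entire, with $|F(x+iy)|\le Ce^{ay^2/2}$ everywhere and $|F(x)|\le Ce^{-qx^2/2}$ for $x\ge0$. If $q>a>0$, then $F\equiv0$.*

*Proof.* On the closed upper half-plane put $g(w)=F(\sqrt w)e^{aw/2}$, with $\sqrt w=x+iy$ in the first quadrant. Then $|g(w)|\le Ce^{ax^2/2}$. So $g$ has exponential type and is bounded on the negative axis. On the positive axis, $|g(w)|\le Ce^{-(q-a)w/2}$.

By the Phragmén–Lindelöf theorem, $e^{icw}g(w)$ is bounded in the half-plane for some $c>0$. A bounded analytic function that is not identically zero has a boundary logarithm integrable against $dw/(1+w^2)$. Here that integral is $-\infty$, so $g\equiv0$. ∎

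**Lemma 2.** *Suppose $EK^\nu\le R$ with $\nu>1$. Put $\Psi(s)=1-\psi(1-s)$ and $\ell=\lceil\nu\rceil-1$. Near $s=0$, each of $\Psi$ and $\Psi^{-1}$ equals a polynomial of degree at most $\ell$ plus $O(s^\nu)$. The polynomials have no constant term, and their linear coefficients are $EK$ and $1/EK$. Also $\Psi'\ge1/2$ near zero. The neighborhood and the bounds on coefficients and remainders depend only on $\nu$ and $R$.*

*Proof.* Expand $1-(1-s)^K$ to $\ell$ terms. By the Bonferroni inequalities, successive remainders alternate in sign. The remainder is therefore at most

$$
\min\{(Ks)^\ell,(Ks)^{\ell+1}\}\le(Ks)^\nu
$$

in absolute value. Taking expectations gives the expansion of $\Psi$. Moreover, $\Psi'(s)\ge E(1-s)^{K-1}\ge1-Rs$. The formal inverse series $q$, truncated at degree $\ell$, satisfies $\Psi\{q(s)\}=s+O(s^\nu)$. The lower bound on $\Psi'$ then gives $\Psi^{-1}(s)=q(s)+O(s^\nu)$. ∎

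The next step borrows the auxiliary polynomial method of transcendental number theory. The attainable order of vanishing grows quadratically with the degree of the polynomial, while the cost in Eq. S3 grows only linearly.

**Lemma 3.** *Consider two equivalent models with $G_i\in\mathcal G_\tau$ and $EK_i^\nu<\infty$. Let $N\ge1$ be an integer with*

$$
\min\{\nu,\;N(N+3)/2\}>N\sigma^2. \tag{S4}
$$

*Then $P(A_1,A_2)\equiv0$ for some nonzero polynomial $P$ of degree at most $N$.*

*Proof.* Let $T(x)=\Pr(M>x)$, which is common to both models. By Lemma 2, $A_i=1-q_i(T)+O(T^\nu)$ as $x\to\infty$, for polynomials $q_i$.

Put $n=N(N+3)/2$. Polynomials in two variables of degree at most $N$ form a space of dimension $n+1$. So some nonzero $P$ in this space satisfies the $n$ linear conditions

$$
P\{1-q_1(t),\,1-q_2(t)\}=O(t^n)\qquad(t\to0).
$$

The entire function $F=P(A_1,A_2)$ is then $O(T^{\min(\nu,n)})$ on the positive axis. Since $T\le EK_1\cdot S_1$, Eqs. S1 and S4 give $|F(x)|\le Ce^{-qx^2/2}$ for some $q>N$. By Eq. S3, $|F(x+iy)|\le Ce^{Ny^2/2}$. Lemma 1 gives $F\equiv0$. ∎

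Entire solutions of algebraic equations are classically studied through Picard's theorem; see [14]. In our setting they take a simple form.

**Lemma 4.** *Suppose $P(A_1,A_2)\equiv0$ for a nonzero polynomial $P$. Then $A_i=f_i(U)$, where $U$ is entire and $f_1,f_2$ are nonconstant odd polynomials of degree at most $\deg P$. If $d$ is the larger of their degrees, then*

$$
|U(x+iy)|\le Ce^{y^2/(2d)}. \tag{S5}
$$

*Proof.* Entire functions form an integral domain, so we may assume that $P$ is irreducible. The nonconstant map $(A_1,A_2)$ lifts to a holomorphic map $U$ from $\mathbb C$ to the normalization of the affine curve $P=0$. That normalization is a compact Riemann surface with at least one point removed. By Picard's theorem, it is $\mathbb C$ or $\mathbb C\setminus\{0\}$, since all other such surfaces are hyperbolic.

Suppose it is $\mathbb C\setminus\{0\}$. The coordinates of the curve are then Laurent polynomials, and each of $0$ and $\infty$ is a pole of at least one of them. Hence

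$$
|U|+|U|^{-1}\le C(1+|A_1|+|A_2|).
$$

So $U$ has finite order and no zeros, and $U=e^g$ for a polynomial $g$. As $x\to+\infty$, $(A_1,A_2)$ tends to $(1,1)$. The normalization map is proper with finite fibers, so $U(x)$ tends to a nonzero limit. Then $g(x)$ converges, so $g$ is constant. This is a contradiction.

The normalization is therefore $\mathbb C$, and $A_i=f_i(U)$ for polynomials $f_i$. The map $(f_1,f_2)$ is injective outside a finite set. A generic line thus meets the curve in $d$ points, which gives $d\le\deg P$.

Both $A_i$ are odd, so the curve is invariant under $(a,b)\mapsto(-a,-b)$. This map lifts to a nontrivial involution of $\mathbb C$, necessarily of the form $t\mapsto c-t$. Translating $t$ makes $c=0$, and then both $f_i$ are odd.

Finally, $|U|\le C(1+|A_i|)^{1/d}$ for an index $i$ with $\deg f_i=d$. Eq. S5 now follows from Eq. S3. ∎

## S3. Identification

**Proof of Theorem 2.** Take two equivalent models in the class under consideration. It suffices to show that $A_2$ is an affine function of $A_1$. The values at $0$ and $+\infty$ then give $A_1=A_2$. Hence $G_1=G_2$, and Eq. 1 gives $\psi_1=\psi_2$.

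*Part (a).* Eq. S4 holds with $N=1$. Lemma 3 gives the required affine relation.

*Part (b).* Eq. S4 holds with $N=3$ and $\nu=9$, because $\sigma^2<3$. By Lemmas 3 and 4, $f_1$ and $f_2$ lie in the span of $t$ and $t^3$. If they are proportional, we are done.

Otherwise $d=3$, and $t$ is a linear combination of $f_1(t)$ and $f_2(t)$. So $U=c_1A_1+c_2A_2$ for some constants $c_1,c_2$. Consider

$$
F=U-c_1-c_2=-c_1S_1-c_2S_2 .
$$

By Eq. S5, it satisfies the growth condition of Lemma 1 with $a=1/3$. By Eq. S1, it satisfies the decay condition with any $q<1/\sigma^2$. Since $1/\sigma^2>1/3$, Lemma 1 makes $U$ constant, which is impossible.

*An observation used in parts (c) and (d).* In Lemma 4, label the models so that $\deg f_1=d$. Suppose that $\deg(f_2-cf_1)<d$ for a constant $c$. We claim that $G_2-cG_1$ has a real analytic density.

By Eq. S5, $|A_2-cA_1|\le Ce^{(1-1/d)y^2/2}$. Cauchy's estimate gives $(A_2-cA_1)'(iy)=O(e^{ay^2/2})$ for some $a<1$. On the other hand,

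$$
(A_2-cA_1)'(iy)=2\phi(0)\,e^{y^2/2}\int e^{i\theta y}e^{-\theta^2/2}\,d(G_2-cG_1)(\theta).
$$

The Fourier transform of $e^{-\theta^2/2}(G_2-cG_1)$ therefore has Gaussian decay. Fourier inversion proves the claim.

*Part (c).* Eq. S4 holds with $N=\lfloor2\sigma^2\rfloor-1$ and $\nu=2\sigma^4$, so Lemmas 3 and 4 apply. Choose $c$ to cancel the term of degree $d$ in $f_2-cf_1$. The analytic density of $G_2-cG_1$ vanishes on an interval to the right of zero, and hence everywhere. Thus $A_2=cA_1$.

*Part (d).* Clearing denominators in $\psi_1(A_1)=\psi_2(A_2)$ gives a polynomial relation, so Lemma 4 applies. If $\deg f_2<\deg f_1$, the observation with $c=0$ shows that $G_2$ has a density. This contradicts $G_2(\{0\})>0$. So both polynomials have degree $d$, and

$$
\psi_1\circ f_1=\psi_2\circ f_2=:Q
$$

is a nonconstant rational function.

For a nonconstant meromorphic germ $g$ at infinity, let $\Gamma(g)$ be the group of biholomorphic germs $\omega$ that fix infinity and satisfy $g\circ\omega=g$. In suitable local coordinates $g$ is a power map. So $\Gamma(g)$ is cyclic, and its order is the local degree of $g$.

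Both $\Gamma(f_1)$ and $\Gamma(f_2)$ are subgroups of order $d$ of the cyclic group $\Gamma(Q)$, so they coincide. Near infinity, $f_2$ is therefore a meromorphic function of $f_1$ with a simple pole:

$$
f_2=af_1+b+O(1/f_1).
$$

The polynomial $f_2-af_1-b$ tends to zero at infinity, so it vanishes identically. Hence $A_2=aA_1+b$. ∎

**Proof of Proposition 4.** Let $|\theta_j|\le\mu$ and $EK^\nu<\infty$, where we may assume $1<\nu\le2$. If $|X_i|$ and $|X_j|$ both exceed $x>\mu$, then one of the four sums $\pm Z_i\pm Z_j$ exceeds $2(x-\mu)$. This event has probability at most

$$
J(x)=4\Phi\{-(x-\mu)\sqrt{2/(1+r)}\}.
$$

The Bonferroni inequalities give

$$
0\le EK\cdot S_G(x)-\Pr(M>x)\le E\min\{KS_G,\,K^2J\}\le EK^\nu\,S_G^{2-\nu}J^{\nu-1}.
$$

Since $2/(1+r)>1$, the last expression is $O(e^{-qx^2/2})$ for some $q>1$.

For two models with the same distribution of $M$, Lemma 1 with $a=1$ now gives $EK_1\cdot S_1\equiv EK_2\cdot S_2$. Evaluation at zero gives $EK_1=EK_2$, and then $G_1=G_2$. ∎

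## S4. Minimax estimation

In this section, $a\lesssim b$ means $a\le B^{o(1)}b$, uniformly over the class of models. For $x\ge x_\alpha$, let

$$
T(x)=\Pr(M>x\mid M>x_\alpha)=\Psi\{S_G(x)\}/\lambda ,\qquad \lambda=\Pr(M>x_\alpha).
$$

Since $S_G\ge S_{\delta_0}$ on $[0,\infty)$, we have $\lambda\in[\alpha,1]$ and $\kappa\in[1,R/\alpha]$.

**The estimator.** Let $\widehat T$ be the empirical survival function of the reports. Apply Bernstein's inequality at the points where $T=j/B$, and use monotonicity between them. With probability at least $1-1/B$,

$$
\sup_x|\widehat T^{1/2}-T^{1/2}|\le C\sqrt{\log B/B}.
$$

Choose a model in the class that minimizes this distance from $\widehat T$ to within $1/B$, and report its values of the three targets. All losses are bounded. It therefore suffices to compare two models with

$$
\sup_x|T_1^{1/2}-T_2^{1/2}|\le\varepsilon:=C\sqrt{\log B/B}.
$$

Define $s$ and $L$ by $s=\varepsilon^{2/(2\nu-1)}=e^{-L^2/2}$. We will show that the targets differ by $\lesssim s^{\nu-1}$, which is the rate in Eq. 3. Note that $e^{o(L^2)}=B^{o(1)}$, and that

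$$
e^{-x^2/2}\lesssim S_i(x)\lesssim e^{-x^2/2}\qquad(0\le x\le L).
$$

**Step 1: a relation between the tails.** Fix $x_0\ge x_\alpha$ large enough for Lemma 2 to apply uniformly. On $[x_0,L]$ we have $s\lesssim S_1$, and so

$$
|T_1-T_2|\lesssim\varepsilon S_1^{1/2}\lesssim S_1^\nu .
$$

Put $c=\kappa_1/\kappa_2$ and $\Delta=\Lambda_2-c\Lambda_1$, and let

$$
D(x)=S_2(x)-cS_1(x)=2\int_x^\infty\phi\Delta .
$$

Apply Lemma 2 to $S_2=\Psi_2^{-1}(\lambda_2T_2)$ and $T_1=\Psi_1(S_1)/\lambda_1$. This gives

$$
|D-Q(S_1)|\lesssim S_1^\nu\quad\text{on }[x_0,L], \tag{S6}
$$

where $Q(t)=\sum_{j=2}^{\ell}q_jt^j$ is a polynomial. When $\nu\le2$, $Q=0$.

The entire function $\Delta$ satisfies $|\Delta(\zeta)|\le Ce^{\mu|\zeta|}$. Let $\Omega$ be the maximum of $|\Delta|$ on the disc $|\zeta|\le2\nu L$. Splitting the integral for $D$ at $2\nu L$ gives

$$
|D(x)|\lesssim\Omega S_1(x)+s^\nu\qquad(0\le x\le L). \tag{S7}
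$$

**Step 2: extrapolation from a narrow window.** Let $W=[L-L/\log L,\,L]$. On $W$ we have $s\lesssim S_1\lesssim s$. We claim that

$$
\Omega\lesssim s^{-1}\max_W|D|+s^{2\nu}. \tag{S8}
$$

Let $\Pi$ be the Taylor polynomial of $\Delta$ of degree $n=\lceil\nu L^2/\log L\rceil$. By Cauchy's estimates, the $j$th Taylor coefficient of $\Delta$ is at most $C(e\mu/j)^j$ in absolute value. On the disc, therefore,

$$
|\Delta-\Pi|\le C(2\nu e\mu L/n)^n\lesssim s^{2\nu}.
$$

Put $m=\max_W|\Pi|$. Markov's inequality for polynomials gives $|\Pi'|\le2n^2m/|W|$ on $W$. So $\Pi$ has constant sign and modulus at least $m/2$ on a subinterval of length $|W|/(4n^2)$. Integrating $\phi\Delta$ over this subinterval yields

$$
m\lesssim s^{-1}\max_W|D|+s^{2\nu}.
$$

Bernstein's bound for the growth of a polynomial outside an interval gives $|\Pi|\le m(C\log L)^n$ on the disc. Since $(C\log L)^n=e^{o(L^2)}$, Eq. S8 follows.

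**Step 3: removing the higher powers.** Fix $\eta\in(0,1)$ and put $t=s^{1-\eta}$. For large $B$, the range of $S_1$ on $[x_0,L]$ contains $[t/2,t]$. Eqs. S6 and S7 show that $|Q|\lesssim\Omega t+t^\nu$ on that interval. All norms on polynomials of degree at most $\ell$ are equivalent, so $|q_j|t^j\lesssim\Omega t+t^\nu$ for each $j$.

Every term of $Q$ has degree at least two. Hence, on $W$,

$$
|Q(S_1)|\lesssim(\Omega t+t^\nu)(s/t)^2=(\Omega+t^{\nu-1})\,s^{1+\eta}.
$$

Combining this with Eqs. S6 and S8 gives

$$
\Omega\lesssim(\Omega+t^{\nu-1})s^\eta+s^{\nu-1}.
$$

The factor $s^\eta$ is a fixed negative power of $B$, up to logarithms, so the term in $\Omega$ can be moved to the left. Thus $\Omega\lesssim t^{\nu-1}$. As $\eta$ was arbitrary, $\Omega\lesssim s^{\nu-1}$.

**Step 4: the targets.** Since $D(0)=1-c$, Eq. S7 gives $|1-c|\lesssim s^{\nu-1}$. It follows that

$$
|\kappa_1-\kappa_2|\lesssim s^{\nu-1},\qquad\max_{|\zeta|\le2\nu L}|\Lambda_1-\Lambda_2|\lesssim s^{\nu-1}. \tag{S9}
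$$

Let $Z,Z',Z''$ be independent standard normal variables. A statistic $X_1$ and its replicate have joint density

$$
j(x,x')=\int\phi(x-\theta)\phi(x'-\theta)\,dG=\phi(x)\phi(x')\,E\Lambda_G(x+x'+iZ'').
$$

Consequently,

$$
\|j_1-j_2\|_{L^1}\le E\,|(\Lambda_1-\Lambda_2)(Z+Z'+iZ'')|\lesssim s^{\nu-1}.
$$

Here Eq. S9 applies inside the disc, and its exterior contributes $\lesssim s^{2\nu^2}$. Taking marginals gives the bound for the distribution of $X_1$.

Let $\rho_i(x)$ be the replication probability given $|X_1|=x$. By independence, it is also the replication probability given $M=x$. It increases with $x$, because $\cosh(\theta x)$ has a monotone likelihood ratio in $|\theta|$.

The density of a published $M$ is at most $\kappa$ times that of $|X_1|$. So replacing $\rho_1(x)$ by $\rho_2(x)$ in the average under model 1 changes it by at most $2\kappa_1\|j_1-j_2\|_{L^1}$. Next replace the distribution of reports by that of model 2. By monotonicity, this changes the average by at most $\sup|T_1-T_2|\le2\varepsilon$. Hence $|\rho_1-\rho_2|\lesssim s^{\nu-1}$, and the upper bound is complete.

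For the statement on EPGS, fit within the subclass that has no mass in $(0,\gamma)$. Its effect distributions form a weakly compact set, on which $G\mapsto G(\{0\})$ is continuous. The map $G\mapsto G*N(0,1)$ is continuous in total variation and injective, so its inverse is uniformly continuous. Thus $G(\{0\})$ is estimated with uniform consistency.

Since $\Lambda_G\ge e^{-\mu^2/2}$ on the real line, Eq. S9 gives uniform consistency of the posterior probability in Eq. 2 on $[0,L]$. That probability is monotone in $x$, and $T(L)\lesssim s$. Averaging as for $\rho$ proves the statement.

**The lower bound.** Let $H$ give mass $1/2$ to each of $\pm\mu$. Let $K^*$ be the number of null tests that reproduces $(H,1)$ in Theorem 1(a). Fix $\eta>0$, and put

$$
n=\lceil B^{1/(2\nu-1)}\rceil,\qquad h=n^{-(\nu-1)-\eta}.
$$

We compare two models:

- Model 1 has effect distribution $(1-h)\delta_0+hH$ and $K=1$.
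- Model 0 has only null effects. Its $K$ equals $1$ with probability $1-h$, and $\min(K^*,n)$ with probability $h$.

By Eq. S2, $\Pr(K^*>j)\le j^{-1+o(1)}$. So in model 0,

$$
EK^\nu\le1+hn^{\nu-1+o(1)}\to1 ,
$$

and both models belong to the class for large $B$.

Model 1 is equivalent to model 0 with the truncation at $n$ removed. Before the publication filter, the densities $g_1,g_0$ of their minimum P-values therefore satisfy

$$
g_1(t)-g_0(t)=h\{a(t)-b(t)\},
$$

where

$$
a(t)=E\{K^*(1-t)^{K^*-1};\,K^*>n\},\qquad b(t)=\Pr(K^*>n)\,n(1-t)^{n-1}.
$$

Both $a$ and $b$ have integral $\Pr(K^*>n)\le n^{-1+o(1)}$ over $(0,1)$. Directly, $\int b^2\le n^{-1+o(1)}$. Also $a(t)\le\Lambda_H\{y(1-t)\}$, and this upper bound has finite moments of every order on $(0,1)$. Hölder's inequality gives $\int a^2\le n^{-1+o(1)}$.

Since $g_0\ge1-h$, the squared Hellinger distance between $g_0$ and $g_1$ is at most $h^2n^{-1+o(1)}$. Conditioning on publication, an event of probability at least $\alpha$, multiplies it by at most $4/\alpha$. Moreover,

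$$
Bh^2n^{-1+o(1)}\le n^{-2\eta+o(1)}\to0 .
$$

The distributions of the $B$ reports under the two models thus approach each other in total variation.

Each target, however, differs between the models by at least a constant multiple of $h$:

- For the distribution of $X_1$, this is immediate.
- For $\rho$, model 0 gives $0.05$. In model 1, at least a fraction $h$ of published reports have effect $\pm\mu$.
- For $\kappa$, the values of $EK$ differ by at least $h\Pr(K^*\ge2)$, which is a positive multiple of $h$. The publication probabilities differ by at most $h\Pr(K^*>n)=o(h)$.

Le Cam's two-point bound shows that the minimax error is at least a constant multiple of $h$. Since $\eta>0$ was arbitrary, Theorem 3 follows. ∎
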